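# A General Mean-field Approximation with Sharp Rate for Particle Systems on the Torus with Jointly Controlled Drift and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider $n$ particles on the $d$-dimensional torus, with i.i.d. initial positions, independent additive Brownian noises and finite-rate jumps. One control determines all drifts and jump sizes. The coefficients are bounded and measurable and may depend on $n$; no continuity, convexity or product structure is assumed. The main hypothesis is that the Hamiltonian and the terminal cost are symmetric and change by $O(1/n)$ when one particle is moved. We prove that the optimal value is within $Cn^{-1/(d+2)}$ of the value of a McKean–Vlasov control problem, whose Hamiltonian is the average of the particle Hamiltonian over i.i.d. samples. The rate is optimal for this class in every dimension, and the approximation can fail if the diffusion coefficient is controlled. Finding the mean-field limit is thereby reduced to a static problem. For example, broadcasting one frequency of size $e^{Rn}$ on the circle yields the relaxed McKean–Vlasov problem with an entropy constraint of level $R$.*

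**Keywords:** *Mean-field control. Jump processes. Common control. Discontinuous coefficients. Local equilibrium. Convergence rate.*

## 1. Introduction

We study the optimal control of $n$ particles $\mathbf x=(x^1,\dots,x^n)$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, governed by

$$
dx^j_t=f^j(t,\mathbf x_t,u_t)\,dt+dW^j_t+\int_\Theta g^j(t,\mathbf x_{t-},u_t,\theta)\,N^j(d\theta,dt),\qquad 1\le j\le n. \tag{1.1}
$$

Here the $W^j$ are Brownian motions and the $N^j$ are compensated Poisson measures with characteristic $\mu(d\theta)dt$, all independent. The initial positions are i.i.d. with law $m_0$. The controller observes all particles and chooses one signal $u_t$ in a set $\mathbb A$. The cost and the value are

$$
J_n(u)=\mathbb E\Big[h(\mathbf x_T)+\int_0^T\ell(t,\mathbf x_t,u_t)\,dt\Big],\qquad V_n=\inf_uJ_n(u). \tag{1.2}
$$

Our starting point is the paper of Hafayed and Abbas [13], which studies a version with jumps of the mean-field maximum principle of [4]. They motivate their McKean–Vlasov problem by a particle system in which every particle receives *the same* control. In the McKean–Vlasov problem, however, the control reacts to the noise of the individual particle. This raises the question of which mean-field problem describes a population whose controls are tied together. The form (1.1) allows any such tie: a common signal, individual controls ($u=(u^1,\dots,u^n)$), or constraints between neighbours.

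Mean-field limits without control go back to Kac [16] and McKean [21]; bounded measurable interactions are treated in [15, 18]. For individual controls, convergence of the values was proved by Lacker [17] and by Djete, Possamaï and Tan [7]. Rates, including optimal ones, are given in [5, 6, 22]. For a common control, see Fornasier and Solombrino [11], Bouchard and Tan [3], and Bayraktar, Ekren, He and Zhang [2]. In particular, [3] shows that with Lipschitz coefficients a common control makes no use of the individual noises in the limit. A different situation, where one sign chosen *after* seeing the noise produces individual drifts in the limit, is analysed in [9].

The control results [2, 3, 5, 6, 7, 11, 17, 22] fix the way in which the control acts and use continuity of the data in the empirical measure. Our purpose is to remove both requirements. We compare (1.1)–(1.2) with the problem obtained by imposing molecular chaos, that is, by treating the particles as i.i.d. at every instant. This is a control problem for one Fokker–Planck equation on $\mathbb T^d$, with value $\overline V_n$. For bounded data in which each particle has influence $O(1/n)$ (hypotheses (H1)–(H3) below), we prove that

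$$
|V_n-\overline V_n|\le Cn^{-1/(d+2)},
$$

and that this rate cannot be improved within the class. Unlike [13], we work on the torus and keep the diffusion coefficient constant. Remark 3.1 shows that the approximation can fail when that coefficient is controlled.

The value $\overline V_n$ depends on $n$ only through averages over i.i.d. samples. Its limit can therefore be found by a static computation, which we carry out in three cases:

- individual controls with a bounded measurable interaction kernel;
- a single broadcast frequency on the circle, where the limit passes from no control to full individual control as the exponential bandwidth increases;
- exclusion between active neighbours on the circle, which produces a congestion constraint.

The difficulty is that an optimal control may be arbitrarily sensitive to one particle, while the Hamiltonian may depend on arbitrarily fine details of the configuration. The key step shows that, under *every* control, symmetric functions with bounded differences cannot distinguish the configuration from an i.i.d. sample of its smoothed empirical measure.

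Several ideas are borrowed. The use of entropy to obtain local equilibrium comes from hydrodynamic limits [12], and its combination with concentration from Marton [19]. Lemma 3.1 concerns the permutation mixtures studied by other means in [14]. Averaging over i.i.d. samples is used in [5], and support functions of random sets in [1]. Lemma 3.4 is of Filippov type [10], and its pathwise use is in the spirit of the shadow flows of [22].

Section 2 contains the assumptions and the mean-field problem. Section 3 proves the estimate and its optimality. Section 4 identifies limits. The classical tools are stated in the Appendix.

## 2. Assumptions and statement of the control problem

Let $\mathbb A$ and $\Theta$ be standard Borel spaces. An *admissible control* consists of a filtered probability space carrying the noises and initial positions of (1.1), a predictable $\mathbb A$-valued process $u$, and an adapted càdlàg solution $\mathbf x$. The infimum in (1.2) is taken over all of these. The law $m_0$ is arbitrary.

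**Basic notations.**

1. $\|\cdot\|$ is the total variation norm, equal to the $L^1$ norm on densities. We write $m_{\mathbf x}=\frac1n\sum_j\delta_{x^j}$, and $\operatorname{Ent}$ for relative entropy.
2. $P_r$ is the semigroup of $\frac12\Delta$ on $\mathbb T^d$, with kernel $\gamma_r$. Fix $C_d\ge1$ such that $\|\nabla^kP_r\phi\|_\infty\le C_dr^{-k/2}\|\phi\|_\infty$ for $k=1,3$.
3. Fix $K\geq1$. The class $\mathcal B$ consists of the symmetric Borel functions on $(\mathbb T^d)^n$ that change by at most $K/n$ when one coordinate is changed. We put $\widehat\Phi(m)=\int\Phi\,dm^{\otimes n}$. Coupling coordinate by coordinate gives
$$
|\widehat\Phi(m)-\widehat\Phi(m')|\le K\|m-m'\|,\qquad\Phi\in\mathcal B. \tag{2.1}
$$
4. $\mathbb X$ is the separable Banach space of pairs $p=(\phi,c)$, where $\phi\in C^1(\mathbb T^d)$ is taken modulo constants and $c\in\mathbb R$. Its norm is $\|p\|_{\mathbb X}=\max(\|\nabla\phi\|_\infty,|c|)$. Elements of the dual are written $z=(\Gamma,L)$, with $\langle z,p\rangle=\Gamma\phi-cL$ and norm $\|z\|_*$.
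5. $P_r\Gamma$ is the function $y\mapsto\Gamma(\gamma_r(\cdot-y))$. Thus
$$
\|P_r\Gamma\|\le C_dr^{-1/2}\|z\|_*. \tag{2.2}
$$
6. $C$ denotes constants depending only on $(d,K,T)$. Constants $C_n$ may also depend on $n$.

**Hamiltonian.** Put $b^j=f^j-\int g^j\,d\mu$. Define $z(t,\mathbf x,u)=(\Gamma(t,\mathbf x,u),\ell(t,\mathbf x,u))$ by

$$
\Gamma(t,\mathbf x,u)\phi=\frac1n\sum_{j=1}^n\Big\{b^j\cdot\nabla\phi(x^j)+\int_\Theta\big[\phi(x^j+g^j)-\phi(x^j)\big]\mu(d\theta)\Big\}.
$$

The Hamiltonian and its average are

$$
H(t,\mathbf x,p)=\sup_{u\in\mathbb A}\langle z(t,\mathbf x,u),p\rangle,\qquad
\widehat H(t,m,p)=\int H(t,\mathbf x,p)\,m^{\otimes n}(d\mathbf x). \tag{2.3}
$$

**Basic assumptions.**

**(H1)** The coefficients are Borel, and $|f^j|$, $|g^j|$, $|\ell|$ and $\mu(\Theta)$ are at most $K$.

**(H2)** $h\in\mathcal B$, and $H(t,\cdot,p)\in\mathcal B$ for all $t$ and all $p$ with $\|p\|_{\mathbb X}\le1$.

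**(H3)** There is a countable set $\mathbb A_0\subset\mathbb A$ to which the supremum in (2.3) can be restricted, for all $(t,\mathbf x,p)$.

By (H1), $\|z(t,\mathbf x,u)\|_*\le K_1:=2K+2K^2$.

**Remark 2.1.** (H3) holds if $\mathbb A$ is countable, or if it is separable metric and the coefficients are continuous in $u$. Given symmetry, the condition on $H$ in (H2) holds, after enlarging $K$, whenever the following is true. If one particle is moved, each signal can be replaced by one for which the changes in the coefficients satisfy

$$
\sum_j\Big(|\Delta f^j|+\int|\Delta g^j|\,d\mu\Big)+n|\Delta\ell|\le\text{const}.
$$

This covers the coefficients $f(t,x^j,\frac1n\sum_i\varphi(x^i),u)$, which are the periodic analogue of those in [13]. They need only be bounded, and uniformly Lipschitz in the empirical average, with $\varphi$ bounded.

**Mean-field problem.** For a Borel map $U:[0,T]\times(\mathbb T^d)^n\to\mathbb A$ put

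$$
\bar z^U(t,m)=(\bar\Gamma^U,\bar L^U)(t,m)=\int z(t,\mathbf x,U(t,\mathbf x))\,m^{\otimes n}(d\mathbf x).
$$

The state is the flow of probability measures solving

$$
m_t=P_tm_0+\int_0^tP_{t-s}\bar\Gamma^U(s,m_s)\,ds, \tag{2.4}
$$

and the cost and the value are

$$
\overline J_n(U)=\widehat h(m_T)+\int_0^T\bar L^U(t,m_t)\,dt,\qquad\overline V_n=\inf_U\overline J_n(U). \tag{2.5}
$$

**Remark 2.2.** Equation (2.4) is the mild Fokker–Planck equation of a McKean–Vlasov jump diffusion. Its drift and jump kernel at $x$ are those of a uniformly chosen particle placed at $x$, averaged over $n-1$ companions drawn independently from $m_t$.

It has a unique solution. Indeed, freeze the flow $m$ of the companions. The resulting process exists by interlacing the jumps with a Brownian motion and applying Girsanov's theorem. By (2.2), its marginals $m'$ satisfy, for two frozen flows $m$ and $\tilde m$,

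$$
\|m'_t-\tilde m'_t\|\le C\int_0^t(t-s)^{-1/2}\big(\|m'_s-\tilde m'_s\|+n\|m_s-\tilde m_s\|\big)ds .
$$

Hence $m\mapsto m'$ is a contraction for the norm $\sup_te^{-\lambda t}\|m_t\|$ when $\lambda$ is large. By (2.4), $m_t$ has a density for $t>0$, and

$$
\|m_t-P_\eta m_{t-\eta}\|\le C\sqrt\eta,\qquad0<\eta\le t. \tag{2.6}
$$

## 3. Mean-field Approximation with Sharp Rate

Our main results are the following two theorems.

**Theorem 3.1.** *(Mean-field approximation.) Under (H1)–(H3), for every $n\ge1$,*

$$
|V_n-\overline V_n|\le C\,n^{-1/(d+2)},
$$

*where $C$ depends only on $d$, $K$ and $T$.*

**Theorem 3.2.** *(Optimality of the rate.) For every $d$ and $T$ there are $K$ and $c_0>0$ with the following property. For all large $n$, some system satisfying (H1)–(H3) has $\overline V_n-V_n\ge c_0n^{-1/(d+2)}$.*

The proof of Theorem 3.1 rests on four lemmas. Put

$$
\varepsilon=n^{-1/(d+2)},\qquad\delta=\varepsilon^2,\qquad\text{so that}\quad(n\varepsilon^d)^{-1/2}=\varepsilon .
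$$

For an admissible control, define the smoothed empirical measure

$$
\rho_t=P_\delta m_{\mathbf x_{t-\delta}}\quad(t\ge\delta),\qquad\rho_t=P_tm_0\quad(t<\delta). \tag{3.1}
$$

The first lemma compares independent Gaussian points having different centres with an i.i.d. sample from their mixture.

**Lemma 3.1.** *Let $\mathbf a\in(\mathbb T^d)^n$ and let $\mathbf Z$ be standard Gaussian in $\mathbb R^{dn}$. For every $\Phi\in\mathcal B$,*

$$
\big|\mathbb E\Phi(\mathbf a+\varepsilon\mathbf Z)-\widehat\Phi(P_\delta m_{\mathbf a})\big|\le C(n\varepsilon^d)^{-1/2}=C\varepsilon .
$$

**Proof.** Let $\mathsf g$ be the standard Gaussian density on $\mathbb R$. For $a\in[0,1]$,

$$
\mathsf g(x-a)=e^{-a^2/2}\sum_{k\ge0}\Big[a^k\,\frac{x^k\mathsf g(x)}{k!}\mathbf 1_{x\ge0}+(1-a)^k\,\frac{|x|^ke^{x}\mathsf g(x)}{k!}\mathbf 1_{x<0}\Big].
$$

Since $\int|x|^k\mathsf g\le(2^kk!)^{1/2}$, this is a mixture of probability laws that do not depend on $a$, with weights at most $(2^k/k!)^{1/2}$.

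Cover $[0,1)^d$ by at most $(2/\varepsilon)^d$ disjoint cubes $Q$ of side $\varepsilon$. Taking products, rescaling and projecting to the torus, we obtain

$$
P_\delta\delta_a=\sum_\alpha w_\alpha(a)\,q_{Q,\alpha}\quad(a\in Q),\qquad0\le w_\alpha(a)\le\bar w_\alpha,\qquad\sum_\alpha\sqrt{\bar w_\alpha}\le C,
$$

where the $q_{Q,\alpha}$ are probability laws.

Both samples in the lemma can therefore be generated by drawing $n$ independent labels $(Q,\alpha)$, and then drawing the points independently from the laws $q_{Q,\alpha}$. Let $S_{Q,\alpha}$ and $S'_{Q,\alpha}$ be the label counts in the two samples, and let $n_Q$ be the number of $a^j$ in $Q$. The two counts are sums of independent Bernoulli variables. They have the same mean, which is at most $n_Q\bar w_\alpha$. Hence

$$
\mathbb E\sum_{Q,\alpha}|S_{Q,\alpha}-S'_{Q,\alpha}|\le2\sum_{Q,\alpha}\sqrt{n_Q\bar w_\alpha}\le C\sqrt{n\varepsilon^{-d}} .
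$$

For each label, use the same $\min(S_{Q,\alpha},S'_{Q,\alpha})$ points in both samples. Up to a permutation, the samples then differ in at most $\sum|S_{Q,\alpha}-S'_{Q,\alpha}|$ coordinates. Each of these changes $\Phi$ by at most $K/n$. ∎

**Lemma 3.2.** *(Local equilibrium.) For every admissible control, every $t\in[0,T]$ and all $\Phi_1,\dots,\Phi_M\in\mathcal B$,*

$$
\mathbb E\max_{i\le M}\big|\Phi_i(\mathbf x_t)-\widehat\Phi_i(\rho_t)\big|\le C\Big(\varepsilon+\sqrt{\tfrac{\log M}{n}}\Big).
$$

**Proof.** Let $s=(t-\delta)^+$ and

$$
y^j=x^j_s+\int_s^tb^j(r,\mathbf x_r,u_r)\,dr+W^j_t-W^j_s .
$$

Then $y^j=x^j_t$ unless particle $j$ jumps during $(s,t]$. Therefore

$$
\mathbb E\max_i|\Phi_i(\mathbf x_t)-\Phi_i(\mathbf y)|\le K\mu(\Theta)\delta .
$$

By Girsanov's theorem there is a probability $\mathbb Q$, equal to $\mathbb P$ on $\mathcal F_s$, under which $\mathbf y=\mathbf x_s+\sqrt{t-s}\,\mathbf Z$ with $\mathbf Z$ standard Gaussian and independent of $\mathcal F_s$. Moreover,

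$$
\operatorname{Ent}(\mathbb P|\mathbb Q)=\tfrac12\,\mathbb E\int_s^t\sum_j|b^j|^2dr\le Cn\delta. \tag{3.2}
$$

Put $e_i=\mathbb E_{\mathbb Q}[\Phi_i(\mathbf y)|\mathcal F_s]$ if $t\ge\delta$, and $e_i=\mathbb E_{\mathbb Q}\Phi_i(\mathbf y)$ if $t<\delta$. Under $\mathbb Q$, the $y^j$ are conditionally independent given $\mathcal F_s$ in the first case, and i.i.d. with law $\rho_t$ in the second. By Lemma A1, $Y=\max_i|\Phi_i(\mathbf y)-e_i|$ satisfies

$$
\mathbb E_{\mathbb Q}e^{\lambda Y}\le2Me^{\lambda^2K^2/(8n)},\qquad\text{hence}\qquad
\mathbb EY\le\frac{Cn\delta+\log2M}{\lambda}+\frac{\lambda K^2}{8n}.
$$

Optimize over $\lambda>0$. Finally, $|e_i-\widehat\Phi_i(\rho_t)|\le C\varepsilon$ for all $i$. This is Lemma 3.1 when $t\ge\delta$, and the difference is zero otherwise. ∎

**Lemma 3.3.** *For an admissible control let $\Gamma_s=\Gamma(s,\mathbf x_s,u_s)$, and put*

$$
a_t=\Big\|\rho_t-P_tm_0-\int_0^tP_{t-s}\Gamma_s\,ds\Big\|. \tag{3.3}
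$$

*Then $\sup_{t\le T}\mathbb Ea_t\le C\varepsilon$.*

**Proof.** By (2.2), the part of the integral over $s\ge(t-\delta)^+$ has norm at most $C\varepsilon$. This settles the case $t<\delta$.

For $t\ge\delta$, apply Itô's formula to $\frac1n\sum_j\gamma_{t-s}(x^j_s-y)$ on $0\le s\le t-\delta$. It gives

$$
\rho_t(y)=P_tm_{\mathbf x_0}(y)+\int_0^{t-\delta}P_{t-s}\Gamma_s(y)\,ds+\mathcal M(y),
$$

where $\mathcal M(y)$ is a sum of orthogonal stochastic integrals. Integrating the isometry over $y$, and using $\frac d{dr}\|\gamma_r\|_2^2=-\|\nabla\gamma_r\|_2^2$, we find

$$
\mathbb E\|\mathcal M\|_2^2\le\frac1n\int_\delta^t\big(\|\nabla\gamma_r\|_2^2+4\mu(\Theta)\|\gamma_r\|_2^2\big)dr\le\frac Cn\|\gamma_\delta\|_2^2\le\frac C{n\varepsilon^d}=C\varepsilon^2 .
$$

By independence of the initial positions, $\mathbb E\|P_t(m_{\mathbf x_0}-m_0)\|_2^2\le\|\gamma_t\|_2^2/n\le C\varepsilon^2$. On the torus the $L^1$ norm is at most the $L^2$ norm, and the lemma follows. ∎

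We now choose a class of test functions. It must be small enough for Lemma 3.2, and large enough to control the Fokker–Planck equation in total variation. Let $A=8KC_d$ and

$$
\mathcal T=\big\{(\phi,c):\ \|(\phi,c)\|_{\mathbb X}\le1,\ \operatorname{Lip}(\nabla^2\phi)\le A/\varepsilon\big\},\qquad|z|_{\mathcal T}=\max_{p\in\mathcal T}\langle z,p\rangle .
$$

The set $\mathcal T$ is convex, symmetric and compact in $\mathbb X$, and $|L|\le|z|_{\mathcal T}$.

**Corollary 3.1.** *For every admissible control and every $t$,*

$$
D_t:=\max_{p\in\mathcal T}\big|H(t,\mathbf x_t,p)-\widehat H(t,\rho_t,p)\big|\qquad\text{satisfies}\qquad\mathbb ED_t\le C\varepsilon. \tag{3.4}
$$

**Proof.** For $(\phi,c)\in\mathcal T$, the functions $\varepsilon\,\partial_i\phi$ lie in a ball of $C^{1,1}$ of radius $C$. By Lemma A2, at precision of order $\varepsilon^2$, the set $\mathcal T$ has an $\varepsilon$-net in $\mathbb X$ whose cardinality $M$ satisfies $\log M\le C\varepsilon^{-d}=Cn\varepsilon^2$. Both $H$ and $\widehat H$ are $K_1$-Lipschitz in $p$. Apply Lemma 3.2 to the functions $H(t,\cdot,p)$ with $p$ in the net. ∎

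Next, set

$$
\omega(r)=C_d\big(r^{-1/2}+A^{-1}\varepsilon r^{-3/2}\big)\mathbf 1_{r\ge\delta}.
$$

If $|\phi|\le1$ and $r\ge\delta$, then $(P_r\phi/\omega(r),0)\in\mathcal T$. Hence $\|P_r\Gamma\|\le\omega(r)|z|_{\mathcal T}$ for $r\geq\delta$. Let $z_s$ and $z'_s$ be measurable families of norm at most $K_1$. Using (2.2) for $s\le\delta$ and for $s\ge t-\delta$, we get

$$
\Big\|\int_0^tP_{t-s}(\Gamma_s-\Gamma'_s)\,ds\Big\|\le C\varepsilon+\int_{\delta\wedge t}^t\omega(t-s)\,|z_s-z'_s|_{\mathcal T}\,ds. \tag{3.5}
$$

Since $\int_\delta^\infty\varepsilon r^{-3/2}dr=2$, the choice of $A$ gives $K\int_0^\infty e^{-\lambda r}\omega(r)\,dr\le\frac12$ for some $\lambda=\lambda(d,K)$. The resolvent $\mathcal R=\sum_{k\ge1}(K\omega)^{*k}$ therefore satisfies $\int_0^T(\omega+\mathcal R)\,dr\le C$. Here $*$ is convolution in time. By iteration, for bounded nonnegative functions $e$ and $\alpha$ on $[0,T]$,

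$$
e\le\alpha+K\omega*e\qquad\Longrightarrow\qquad e\le\alpha+\mathcal R*\alpha. \tag{3.6}
$$

The definitions of $\mathcal T$, $\omega$ and $\mathcal R$, the estimates (3.5)–(3.6) and the next lemma are valid for **any** $\varepsilon\in(0,1]$, with $\delta=\varepsilon^2$ and with constants independent of $\varepsilon$.

**Lemma 3.4.** *Let $\rho_t$ be any deterministic Borel flow of probability measures, and let $z_t=(\Gamma_t,L_t)$ be weak-$*$ Borel with $\|z_t\|_*\le K_1$. Define $a_t$ by (3.3). Suppose that $D\ge0$ is bounded and Borel and that, for a.e. $t$,*

$$
\langle z_t,p\rangle\le\widehat H(t,\rho_t,p)+D_t\qquad(p\in\mathcal T).
$$

*Put $\alpha=a+\omega*D$ and $\beta=\alpha+\mathcal R*\alpha$. Then*

$$
\overline V_n\le\widehat h(\rho_T)+\int_0^TL_t\,dt+C\Big(\varepsilon+\beta_T+\int_0^T(D_t+\beta_t)\,dt\Big). \tag{3.7}
$$

**Proof.** Increasing $D$ on a null set, we may assume the hypothesis for every $t$. Let $U_1,U_2,\dots$ enumerate the maps $(\mathbb T^d)^n\to\mathbb A_0$ that are constant on the cubes of some dyadic partition. We claim that, for every $t$ and every probability density $m$,

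$$
\inf_i|z_t-\bar z^{U_i}(t,m)|_{\mathcal T}\le D_t+K\|\rho_t-m\|. \tag{3.8}
$$

Let $\mathcal C$ be the set of all $\bar z^U(t,m)$ with $U$ Borel and $\mathbb A_0$-valued. By (H3), its support function is $\widehat H(t,m,\cdot)$. By Lemma A3 and (2.1), the $|\cdot|_{\mathcal T}$-distance from $z_t$ to $\operatorname{conv}\mathcal C$ is at most the right side of (3.8). The measure $m^{\otimes n}$ has no atoms, so Lemma A4, applied to finite nets of $\mathcal T$, shows that $\mathcal C$ is $|\cdot|_{\mathcal T}$-dense in $\operatorname{conv}\mathcal C$. Finally, each such $U$ agrees with some $U_i$ outside a set of arbitrarily small $m^{\otimes n}$-measure. This proves (3.8).

Fix $\eta\in(0,\delta]$. We construct $U$ and its flow $m$ successively on intervals of length $\eta$. For $t<\eta$ take $U(t,\cdot)=U_1$. For $t\ge\eta$ the density $\check m_t=P_\eta m_{t-\eta}$ is already known. Take $U(t,\cdot)=U_i$, where $i$ is the first index such that

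$$
|z_t-\bar z^{U_i}(t,\check m_t)|_{\mathcal T}\le D_t+K\|\rho_t-\check m_t\|+\varepsilon .
$$

This choice is Borel in $t$.

Put $e_t=\|\rho_t-m_t\|$. Each map $m\mapsto\bar z^{U_i}(t,m)$ is $nK_1$-Lipschitz. By (2.6), a sufficiently small $\eta$ therefore gives

$$
|z_t-\bar z^U(t,m_t)|_{\mathcal T}\le D_t+Ke_t+2\varepsilon\qquad(t\ge\delta). \tag{3.9}
$$

From (2.4), (3.3) and (3.5) we obtain $e\le C\varepsilon+\alpha+K\omega*e$. Thus $e\le C\varepsilon+\beta$ by (3.6). Comparing the running costs by (3.9) and the terminal costs by (2.1), we see that $\overline J_n(U)$ is at most the right side of (3.7). ∎

**Proof of Theorem 3.1.** Take $\varepsilon=n^{-1/(d+2)}$.

*Step 1: $\overline V_n\le V_n+C\varepsilon$.* Fix an admissible control. For each outcome, apply Lemma 3.4 with $\rho$ from (3.1), $z_t=z(t,\mathbf x_t,u_t)$ and $D$ from (3.4). The left side of (3.7) is deterministic and the right side is a random variable, so we may take expectations.

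Lemma 3.3 and Corollary 3.1 give $\sup_t\mathbb E(D_t+\beta_t)\le C\varepsilon$. Lemma 3.2 gives

$$
\mathbb E|h(\mathbf x_T)-\widehat h(\rho_T)|\le C\varepsilon. \tag{3.10}
$$

Hence $\overline V_n\le J_n(u)+C\varepsilon$.

*Step 2: construction of a control for the particles.* Fix $U$, with flow $m$, and write $\bar z_t=\bar z^U(t,m_t)$. Then $\langle\bar z_t,p\rangle\le\widehat H(t,m_t,p)$ for all $p$. By Lemma A3, for each $(t,\mathbf x)$ there is a rational convex combination $z^\circ(t,\mathbf x)=(\Gamma^\circ,L^\circ)$ of the points $z(t,\mathbf x,u)$, $u\in\mathbb A_0$, such that

$$
|\bar z_t-z^\circ(t,\mathbf x)|_{\mathcal T}\le\max_{p\in\mathcal T}\big[\widehat H(t,m_t,p)-H(t,\mathbf x,p)\big]+\varepsilon. \tag{3.11}
$$

Choosing the first suitable combination in an enumeration, we can write

$$
z^\circ(t,\mathbf x)=\int_0^1z(t,\mathbf x,G(t,\mathbf x,\xi))\,d\xi
$$

with $G$ Borel. Let $\xi_0,\xi_1,\dots$ be independent uniform variables, fix $\eta\in(0,1]$, and put

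$$
u_t=G(t,\mathbf x_{t-},\xi_k),\qquad k\eta<t\le(k+1)\eta .
$$

A solution of (1.1) exists by interlacing and Girsanov's theorem. In this construction $\xi_k$ is independent of $\mathcal G_k=\sigma(\mathbf x_s,\ s\le k\eta;\ \xi_0,\dots,\xi_{k-1})$.

*Step 3: averaging.* Let $F(s,\mathbf x,\xi)$ be a bounded Borel function with values in a separable Hilbert space, such that $\int_0^1F\,d\xi=0$. Let $I_k$ be the integral of $F(s,\mathbf x_s,\xi_k)$ over the $k$-th time interval. We claim that

$$
\mathbb E\Big|\sum_kI_k\Big|\le C_n\sqrt\eta\,\sup|F|. \tag{3.12}
$$

Condition on $(\mathcal G_k,\xi_k)$. A jump occurs in the interval with probability at most $nK\eta$, and removing the drift costs entropy at most $Cn\eta$, as in (3.2). By Pinsker's inequality, the conditional law of $\mathbf x_s$ is within $C_n\sqrt\eta$ in total variation of the law of $\mathbf x_{k\eta}+\sqrt{s-k\eta}\,\mathbf Z$. The latter does not depend on $\xi_k$. Hence

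$$
|\mathbb E[I_k|\mathcal G_k]|\le C_n\eta^{3/2}\sup|F| .
$$

The differences $I_k-\mathbb E[I_k|\mathcal G_k]$ are orthogonal and bounded by $2\eta\sup|F|$. This proves (3.12).

Apply (3.12) to $\ell-L^\circ$ and, for each $t$, to $\mathbf 1_{s\le t-\delta}P_{t-s}(\Gamma-\Gamma^\circ)$. The second function is bounded in $L^2(\mathbb T^d)$ by $C_n$, uniformly in $t$. For $\eta$ small enough, Lemma 3.3 and (2.2) then give

$$
\sup_t\mathbb E\Big\|\rho_t-P_tm_0-\int_0^tP_{t-s}\Gamma^\circ(s,\mathbf x_s)\,ds\Big\|\le C\varepsilon,\qquad
\Big|\mathbb E\int_0^T(\ell-L^\circ)\,dt\Big|\le\varepsilon. \tag{3.13}
$$

*Step 4: $V_n\le\overline V_n+C\varepsilon$.* Put $e_t=\mathbb E\|\rho_t-m_t\|$. By (3.11), (2.1) and Corollary 3.1,

$$
\mathbb E|\bar z_t-z^\circ(t,\mathbf x_t)|_{\mathcal T}\le C\varepsilon+Ke_t. \tag{3.14}
$$

Together with (3.5) and (3.13), this gives $e\le C\varepsilon+K\omega*e$. Hence $e\le C\varepsilon$ by (3.6). The running costs differ by at most $C\varepsilon$, by (3.13) and (3.14). So do the terminal costs, by (3.10) and (2.1). Thus $J_n(u)\le\overline J_n(U)+C\varepsilon$, and Theorem 3.1 is proved. ∎

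**Proof of Theorem 3.2.** We construct a system in which feedback cancels the sampling fluctuations at scale $n^{-1/(d+2)}$.

Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi=0$ and $\int|\nabla\varphi|^2=1$. Let $B\ge1$ be a constant to be chosen; the constants $C$ and $c_1$ below do not depend on it. Divide the torus into cubes $Q$ of side $\lambda$, and put $\kappa=(n\lambda^d)^{-1/2}$. Choose the integer $1/\lambda$ so that $\lambda\sim B^3\kappa$ as $n\to\infty$. For fixed $B$, $\kappa$ is then of exact order $n^{-1/(d+2)}$. Put $\tau=\lambda^2/B^2$ and $s=T-\tau$, so that $\tau/\lambda\sim B\kappa$.

For $\psi\in C_c^\infty((0,1)^d)$, let $\psi_Q$ be $\psi$ with its argument rescaled to $Q$. Take $m_0$ uniform, $g=0$, $\ell=0$, signals $u=(u_Q)$ with $u_Q\in[-1,1]$, and

$$
f^j=\mathbf 1_{t>s}\sum_Qu_Q(\nabla\varphi)_Q(x^j),\qquad h(\mathbf x)=\sum_Q\Big|\frac1n\sum_j\varphi_Q(x^j)\Big| .
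$$

Hypotheses (H1)–(H3) hold with $K$ depending only on $\varphi$.

*Estimate of $\overline V_n$.* For every $U$, (2.2) and (2.4) give $\|m_T-m_0\|\le C\sqrt\tau$. So at least half of the cubes satisfy $\int_Q|m_T-1|\le C\sqrt\tau\lambda^d$. For these cubes and large $n$, the variance of $\varphi_Q$ under $m_T$ is at least $\frac12\lambda^d\|\varphi\|_2^2$.

Let $Y$ be the centred sum of $n$ independent copies of this variable. Since $n\lambda^d\to\infty$, we have $\mathbb EY^4\le C(\mathbb EY^2)^2$. Hölder's inequality then gives $\mathbb E|Y|\ge C^{-1}\sqrt{n\lambda^d}$. Also $\mathbb E|Y+a|\ge\frac12\mathbb E|Y|$ for every constant $a$. Summing over the cubes, we obtain $\overline V_n\ge c_1\kappa$ with $c_1>0$.

*Estimate of $V_n$.* Put $Z^\psi_Q(t)=\frac1n\sum_j\psi_Q(x^j_t)$. Under any control, $x^j_t$ is within $C\tau$ of $x_0^j+W^j_t$, and the latter points are i.i.d. uniform. Therefore

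$$
\mathbb E\sum_Q\Big|Z_Q^\psi(t)-\lambda^d\!\int\psi\Big|\le C_\psi(\kappa+\tau/\lambda)\le C_\psi B\kappa. \tag{3.15}
$$

Keep $u$ constant on $(s,T]$. Itô's formula gives

$$
Z^\varphi_Q(T)=Z^\varphi_Q(s)+\int_s^T\Big[\frac{Z_Q^{\Delta\varphi}(t)}{2\lambda^2}+\frac{u_Q}{\lambda}Z_Q^{|\nabla\varphi|^2}(t)\Big]dt+\mathcal M_Q,\qquad
\sum_Q\mathbb E\mathcal M_Q^2\le\frac{C\tau}{n\lambda^2}.
$$

By the Cauchy–Schwarz inequality, $\sum_Q\mathbb E|\mathcal M_Q|\le C\kappa/B$. Applying (3.15) to the two integrands, we get for large $n$

$$
\mathbb Eh(\mathbf x_T)\le\sum_Q\mathbb E\big|Z^\varphi_Q(s)+u_Q\tau\lambda^{d-1}\big|+C\kappa/B .
$$

At time $s$, choose each $u_Q$ to minimize the corresponding absolute value. The minimum is at most $Z^\varphi_Q(s)^2/(\tau\lambda^{d-1})$, and $\mathbb EZ^\varphi_Q(s)^2\le C\lambda^d/n$. The sum is thus at most $C\kappa^2\lambda/\tau\le C\kappa/B$. Hence $V_n\le C\kappa/B$, and it suffices to take $B\ge2C/c_1$. ∎

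**Remark 3.1.** *(Controlled diffusion.)* Let $d=1$, let $m_0$ be uniform, and take $f$, $g$ and $\ell$ equal to zero. Suppose now that the volatility of each particle can be chosen in $\{1,2\}$. Divide the circle into $n$ equal arcs and let $h$ be the fraction of empty arcs. Then $h\in\mathcal B$. By Jensen's inequality, $\widehat h(m)\ge(1-1/n)^n\to e^{-1}$ for every $m$.

Use volatility $1$ until time $T-b^2/n^2$, where $b>0$ is small. After that, give volatility $2$ to the particles which are not alone in their arc at that time. As $n\to\infty$, the counts in neighbouring arcs at that time become independent Poisson variables of mean one. Let $q=b\sqrt{2/\pi}$. Up to $O(b^2)$:

- a given arc loses its only particle with probability $e^{-1}q$;
- it is empty and then receives a particle with probability $e^{-1}\big(e^{-1}+2(1-e^{-1})\big)q$.

The expected cost thus tends to $e^{-1}-e^{-1}(1-e^{-1})q+O(b^2)$, which is less than $e^{-1}$. So the error of the mean-field approximation need not even tend to zero.

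## 4. Identification of the limit

We now consider a sequence of systems satisfying (H1)–(H3) with the same $K$, $T$ and $m_0$.

**Theorem 4.1.** *Suppose that $\widehat H_n(t,m,p)\to H_\infty(t,m,p)$ and $\widehat h_n(m)\to h_\infty(m)$ for all $t$, all $p\in\mathbb X$ and all probability densities $m$. Let $V_\infty$ be the infimum of $h_\infty(m_T)+\int_0^TL_t\,dt$ over the bounded weak-$*$ measurable $z_t=(\Gamma_t,L_t)$ such that*

$$
m_t=P_tm_0+\int_0^tP_{t-s}\Gamma_s\,ds\ \text{ is a probability density for }t>0,\qquad
\langle z_t,\cdot\rangle\le H_\infty(t,m_t,\cdot)\ \text{ for a.e. }t. \tag{4.1}
$$

*Then $V_n\to V_\infty$. Moreover,*

$$
|V_n-V_\infty|\le C\big(n^{-1/(d+2)}+r_n\big),\qquad r_n=\sup|\widehat H_n-H_\infty|+\sup|\widehat h_n-h_\infty|,
$$

*where the suprema run over $t$, densities $m$ and $\|p\|_{\mathbb X}\le1$.*

**Proof.** By Theorem 3.1 it is enough to treat $\overline V_n$.

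*Lower limit.* Take $1/n$-optimal controls for (2.5), with flows $m^{(n)}$, and let $z^{(n)}_t$ be the corresponding $\bar z^U(t,m^{(n)}_t)$. Along a subsequence realizing $\liminf\overline V_n$, the $z^{(n)}$ converge weak-$*$ to some $z$ in the dual of $L^1(0,T;\mathbb X)$.

For $t>0$, (2.6) shows that the $m^{(n)}_t$ are relatively compact in $L^1$. By (2.4) they converge to the $m_t$ defined in (4.1). By (2.1),

$$
\widehat H_n(t,m_t^{(n)},p)\to H_\infty(t,m_t,p),\qquad\widehat h_n(m_T^{(n)})\to h_\infty(m_T).
$$

The inequalities $\langle z_t^{(n)},p\rangle\le\widehat H_n(t,m_t^{(n)},p)$ pass to the limit for a countable dense set of $p$. Hence (4.1) holds, and $V_\infty\le\liminf\overline V_n$.

*Upper limit.* Let $(m,z)$ satisfy (4.1) with $H_\infty$ replaced by $H_\infty+r\|p\|_{\mathbb X}$, where $r\ge0$, and let $\|z_t\|_*\le K_1$. Fix $\varepsilon\in(0,1]$. Apply Lemma 3.4 to the $k$-th system, with $\rho=m$, $a=0$ and

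$$
D_t=r+\max_{p\in\mathcal T}|\widehat H_k-H_\infty|(t,m_t,p).
$$

The set $\mathcal T$ is compact and the Hamiltonians are uniformly Lipschitz in $p$, so $D_t\to r$ boundedly. Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain

$$
\limsup_k\overline V_k\le h_\infty(m_T)+\int_0^TL_t\,dt+Cr. \tag{4.2}
$$

The case $r=0$ proves convergence.

*Rate.* Apply (4.2) to the flows of the $n$-th mean-field problem, with $r=r_n$. This gives $V_\infty\le\overline V_n+Cr_n$. Conversely, apply Lemma 3.4 to a pair satisfying (4.1), with $D=r_n$, and let $\varepsilon\to0$. This gives $\overline V_n\le V_\infty+Cr_n$. ∎

We apply this theorem to coefficients of the usual mean-field form. Let $\mathbb V$ be a compact metric space, and suppose that the signal assigns to particle $j$ an action $v^j=v^j(\mathbf x,u)\in\mathbb V$. Put $y^j=\frac1n\sum_ik(x^j,x^i)$ and

$$
\begin{aligned}
f^j&=f_0(t,x^j,y^j,v^j),&g^j&=g_0(t,x^j,y^j,v^j,\theta),\\
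\ell&=\frac1n\sum_j\ell_0(t,x^j,y^j,v^j),&h&=\frac1n\sum_jh_0(x^j,y^j).
\end{aligned} \tag{4.3}
$$

The functions $k,f_0,g_0,\ell_0,h_0$ are bounded and Borel. They and the finite measure $\mu$ do not depend on $n$. The coefficients are uniformly Lipschitz in $y$ and continuous in $v$.

For a density $m$, evaluate the coefficients at $y=\int k(x,x')\,m(dx')$ and put

$$
\mathcal L_{t,m}\phi(x,v)=f_0\cdot\nabla\phi(x)+\int_\Theta\big[\phi(x+g_0)-\phi(x)-g_0\cdot\nabla\phi(x)\big]\mu(d\theta).
$$

Let $\mathcal K(m)$ be a set of laws on $\mathbb T^d\times\mathbb V$ with first marginal $m$. Define $V(\mathcal K)$ as the infimum of $\int h_0\,dm_T+\int_0^T\!\int\ell_0\,d\pi_t\,dt$ over the flows starting from $m_0$ that satisfy, for all smooth $\phi$ and a.e. $t$,

$$
\frac d{dt}\int\phi\,dm_t=\int\Big(\tfrac12\Delta\phi+\mathcal L_{t,m_t}\phi\Big)d\pi_t,\qquad\pi_t\in\mathcal K(m_t).
$$

The equation is understood in integrated form. This is the relaxed McKean–Vlasov problem with a constraint on the joint law of state and action.

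**Theorem 4.2.** *For the coefficients (4.3), $V_n\to V(\mathcal K)$ in each of the following cases.*

*(a) Individual controls. Let $\mathbb A=\mathbb V^n$ and $v^j=u^j$. Then there is no constraint, and $|V_n-V(\mathcal K)|=O(n^{-1/(d+2)})$.*

*(b) One broadcast frequency. Let $d=1$, $\mathbb V=\mathbb T$, $\mathbb A=\{M_n,\dots,2M_n\}$ and $v^j=ux^j \bmod 1$. Suppose that the integers $M_n$ tend to infinity and $n^{-1}\log M_n\to R\in[0,\infty]$. Then the constraint is*

$$
\operatorname{Ent}(\pi\,|\,m\otimes dv)\le R .
$$

*(c) Exclusion between active neighbours. Let $d=1$, $\mathbb V=\{0,1\}$ and $a>0$. The controller may choose any actions for which the particles with $v^j=1$ are at mutual distance at least $a/n$. Then the constraint is*

$$
\pi(dx\times\{1\})\le\frac{m(x)}{1+a\,m(x)}\,dx .
$$

In (b), the signal has no effect in the limit when $R=0$. When $R=\infty$, one integer-valued signal is asymptotically as good as $n$ individual controls.

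**Proof.** In (c), take $\mathbb A=\{0,1\}^n$ and let an infeasible signal give action $0$ to all particles. In all three cases, moving one particle changes each $y^j$ by $O(1/n)$, and the other particles can keep their actions. In (c) this is achieved by switching off the moved particle. Thus (H1)–(H3) hold by Remark 2.1.

Fix $t$, $p=(\phi,c)$ and a density $m$. Let $\psi=\mathcal L_{t,m}\phi-c\ell_0$, and let $X^1,\dots,X^n$ be i.i.d. with law $m$. Replacing each $y^j$ by $\int k(X^j,\cdot)\,dm$ shows that, uniformly in $t$, $m$ and $\|p\|_{\mathbb X}\le1$,

$$
\widehat h_n(m)=\int h_0\,dm+O(n^{-1/2}),\qquad\widehat H_n(t,m,p)=s_n+O(n^{-1/2}),
$$

where

$$
s_n=\mathbb E\sup_u\frac1n\sum_j\psi(X^j,v^j).
$$

It suffices to prove that

$$
s_n\to s:=\max_{\pi\in\mathcal K(m)}\int\psi\,d\pi. \tag{4.4}
$$

Indeed, $\mathcal K(m)$ is convex and compact. The map $\pi\mapsto\int\psi\,d\pi$ is continuous on it, because the first marginal is fixed and $\psi$ is continuous in $v$. By the Hahn–Banach theorem, the constraint in (4.1) then says that $z_t$ is generated by some $\pi_t\in\mathcal K(m_t)$. Measurable selection gives $V_\infty=V(\mathcal K)$.

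Both sides of (4.4) are 1-Lipschitz in $\psi$ for the norm $\int\sup_v|\psi|\,dm$. We may therefore assume that $\psi$ is continuous. By (2.1), $s_n$ is also Lipschitz in $m$, uniformly in $n$.

*Proof of (a).* Here $s_n=s=\int\max_v\psi\,dm$. Hence $r_n=O(n^{-1/2})$ in Theorem 4.1.

*Proof of (b), upper bound.* The proof of (b) is a random coding argument, with orthogonality of characters in place of independence. For a function $w>0$ with $\int w(x,v)\,dv=1$, write

$$
I(w)=\iint w\log w\,dv\,dm,\qquad e(w)=\iint\psi w\,dv\,dm .
$$

By the Riemann–Lebesgue lemma, for every continuous $F$,

$$
\int F(x,ux)\,m(dx)\to\iint F\,dv\,dm\qquad(u\to\infty). \tag{4.5}
$$

The upper bound is trivial for $R=\infty$. For $R<\infty$ and $\beta>0$, let $w_\beta=e^{\beta\psi}/\int e^{\beta\psi}dv$. Jensen's inequality and (4.5) give

$$
\mathbb E\max_u\sum_j\log w_\beta(X^j,uX^j)\le\log\sum_u\Big(\int w_\beta(x,ux)\,m(dx)\Big)^n=nR+o(n).
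$$

Therefore

$$
\limsup s_n\le e(w_\beta)+\frac{R-I(w_\beta)}\beta .
$$

If $R=0$, let $\beta\to0$. If $R>0$ and $I(w_\beta)=R$ for some $\beta$, use that $\beta$. Otherwise $I(w_\beta)<R$ for all $\beta$, and we let $\beta\to\infty$. In each case $\limsup s_n\le s$.

*Proof of (b), lower bound.* For $R=0$, use one frequency and (4.5). Let $R>0$. Take the kernel of any $\pi\in\mathcal K(m)$ and mix it slightly with $dv$. Then take Fejér means, first in $v$, which does not increase the entropy, and then in $x$. This yields strictly positive trigonometric polynomials $w$ with $\int w\,dv=1$ and $I(w)<R$, for which $e(w)$ is arbitrarily close to $\int\psi\,d\pi$.

It is thus enough to show that $\liminf s_n\ge e(w)$ for such a $w$. By continuity in $m$, we may assume that $m$ is also a trigonometric polynomial. Let $r\ge1$ bound the degrees of $m$ and $w$ in each variable.

Let $G_n$ be the set of multiples of $3r+1$ in $[M_n,(1+\frac1{2r})M_n]$. Suppose that $u>u'$ belong to $G_n$ and that $iu+i'u'+l=0$, for integers $|i|,|i'|\le r$ and $|l|\le3r$. Divisibility forces $l=0$. Since $1<u/u'<1+1/r$, it follows that $i=i'=0$. Expanding in Fourier series, we conclude that the variables $Y_u=\prod_jw(X^j,uX^j)$ satisfy

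$$
\mathbb EY_u=1,\qquad\mathbb EY_uY_{u'}=1\qquad(u,u'\in G_n,\ u\ne u').
$$

Choose $\eta>0$ with $I(w)+\eta<R$, and put

$$
E_u=\Big\{\frac1n\sum_j\psi(X^j,uX^j)\ge e(w)-\eta,\ \ Y_u\le e^{n(I(w)+\eta)}\Big\},\qquad S=\sum_{u\in G_n}Y_u\mathbf 1_{E_u}.
$$

Under the probability $Y_u\,d\mathbb P$, the $X^j$ are i.i.d. with density $m(x)w(x,ux)$. By (4.5) and Chebyshev's inequality, $E_u$ has probability tending to one under this law, uniformly in $u\in G_n$. Hence

$$
\mathbb ES=(1-o(1))|G_n|,\qquad\mathbb ES^2\le|G_n|^2+|G_n|e^{n(I(w)+\eta)}=(1+o(1))|G_n|^2 .
$$

So $\mathbb P(S>0)\to1$, and $\liminf s_n\ge e(w)-\eta$. Let $\eta\to0$.

*Proof of (c).* Put $\chi=\psi(\cdot,1)-\psi(\cdot,0)$. Then

$$
s=\int\psi(\cdot,0)\,dm+\int\chi^+\frac m{1+am}\,dx .
$$

By continuity of both sides of (4.4), we may assume that $m$ and $\chi$ are constant on each of finitely many arcs. Replace the sample by a Poisson process of intensity $nm$, which changes $O(\sqrt n)$ points on average. The arcs can be optimized separately, up to a bounded number of particles.

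On an arc where $\chi>0$ and $m>0$, it is optimal to select points greedily from left to right. The gaps between selected points are i.i.d. with mean $(a+1/m)/n$. The law of large numbers gives (4.4). ∎

**Conclusions.** For bounded systems on the torus with additive Brownian noise and finite-rate jumps, under (H1)–(H3), imposing molecular chaos changes the optimal value by at most $Cn^{-1/(d+2)}$. This rate is optimal for the class. The way in which the controls are tied together enters the mean-field problem only through the Hamiltonian evaluated on i.i.d. samples. The whole space and unbounded coefficients are not treated here. For a controlled diffusion coefficient, Remark 3.1 shows that a different effective problem is needed in general.

## Appendix

**Lemma A1.** *(Bounded differences [20], and the entropy inequality.) If $\mathbf y$ has independent coordinates under $\mathbb Q$ and $\Phi\in\mathcal B$, then for all real $\lambda$,*

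$$
\mathbb E_{\mathbb Q}\exp\big\{\lambda(\Phi(\mathbf y)-\mathbb E_{\mathbb Q}\Phi(\mathbf y))\big\}\le\exp\big\{\lambda^2K^2/(8n)\big\}.
$$

*For all probabilities $\mathbb P,\mathbb Q$ and every bounded $Y$, we have $\mathbb E_{\mathbb P}Y\le\operatorname{Ent}(\mathbb P|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Y$.*

**Lemma A2.** *(Kolmogorov–Tikhomirov; see [24, Theorem 2.7.1].) For $0<\eta\le1$, the unit ball of $C^{1,1}([0,1]^d)$ can be covered by at most $\exp(C\eta^{-d/2})$ balls of radius $\eta$ in the uniform norm, where $C$ depends only on $d$.*

**Lemma A3.** *For a nonempty bounded set $\mathcal C\subset\mathbb X^*$ and $z\in\mathbb X^*$,*

$$
\inf_{z'\in\operatorname{conv}\mathcal C}|z-z'|_{\mathcal T}=\max_{p\in\mathcal T}\Big[\langle z,p\rangle-\sup_{z'\in\mathcal C}\langle z',p\rangle\Big].
$$

**Proof.** Apply the minimax theorem [23] to $\langle z-z',p\rangle$, using that $\mathcal T$ is convex and compact. ∎

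**Lemma A4.** *(Lyapunov's theorem; see [8].) Let $\nu$ be an atomless probability, let $F_1,\dots,F_k$ be bounded measurable $\mathbb R^M$-valued functions, and let $\lambda_i\ge0$ have sum one. Then there is a measurable partition $(B_i)$ such that $\sum_i\int_{B_i}F_i\,d\nu=\sum_i\lambda_i\int F_i\,d\nu$.*
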